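# Long Matches in $k$-Mixup: A Square-Root Law for Every Data Distribution

Claude

*Autonomous unpublished manuscript*

## Abstract

$k$-mixup augments a dataset by optimally matching two random batches of $k$ points and interpolating along the matches. The long matches are the ones that leave the data manifold and mix the labels of separated classes. For $d$-dimensional data with $d\ge5$, estimates of the transport cost bound the fraction of matches longer than $r$ by $O((kr^d)^{-2/d})$. We prove the bound $O((kr^d)^{-1/2})$, with no assumption on the density or the shape of the support. For data covered by $m$ clusters, separated or not, we prove that a fraction $O(m/\sqrt k)$ of the matches are longer than twice the cluster diameter. Both bounds are sharp, and we determine the worst-case fraction up to constants for every intrinsic dimension, length and batch size. The upper bounds extend to any metric space and any power cost. Their proofs exploit the fact that the two batches can be exchanged.

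## 1 Introduction

Mixup (Zhang et al., 2018) trains a model on convex combinations of randomly paired examples. When the two examples are far apart, their combination may land away from the data or inside another class (Guo et al., 2019). The $k$-mixup method of Greenewald et al. (2023) shortens the pairs by drawing two batches of size $k$ and matching them by optimal transport.

Greenewald et al. analyze the remaining long matches in two ways. For well-separated clusters, they count the imbalance between the batches and arrive at a fraction of order $k^{-1/2}$. For a $d$-dimensional manifold, they apply Markov's inequality to the transport cost, which in general gives no better than $k^{-2/d}$.

We ask which rate governs general data. The answer is $k^{-1/2}$: at any fixed length, the dimension affects only the constant. We prove the following.

- Upper bounds:
  - The cost carried by matches longer than $r$ is at most $k^{-1/2}$ times an entropy integral over scales of order $r$ and above (Section 3.1).
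  - With $m$ clusters, the fraction of long matches is $O(m/\sqrt k)$, regardless of dimension and of where the clusters lie (Section 3.2).
  - For $d\ge5$, the quadratic matching attains the best possible worst-case rate for the $q$-th moment of the match length, simultaneously for all $q\ne d/2$ (Section 4).
- Lower bounds:
  - The factor $m$ is necessary. This corrects the dependence on $m$ in the original cluster estimate (Section 3.2).
  - In every intrinsic dimension, our best upper bound is attained up to a constant, including a logarithm at $d=4$ (Section 5).

**Related works.** The expected cost of matching two samples is usually bounded through nested partitions (Dudley, 1969; Boissard & Le Gouic, 2014; Fournier & Guillin, 2015; Weed & Bach, 2019) or through the entropy of dual potentials (Chizat et al., 2020; Hundrieser et al., 2022). Solomon et al. (2022) study a normalization of this cost, the $k$-variance. We borrow from both techniques. Nested partitions construct *some* matching with few long pairs, but they do not show that the *optimal* matching has this property.

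The edges of optimal matchings have mainly been studied for uniform points. Holroyd et al. (2022) prove a tail bound with exponent $1/2$ for concave costs on the line. For the cube in dimension $d\ge3$, D'Achille et al. (2026) conjecture that the matching optimal for an exponent $p\ge1$ has $q$-th moment $O(k^{-q/d})$ for all $q>p$. Goldman et al. (2026) prove this on the torus for $p\ge2$, up to logarithms. These two works rely on the points filling space evenly. Corollary 4.1 gives the conjectured bound for $p<q<d/2$, without logarithms and for every distribution. In that generality the bound is false for $q>d/2$.

For a fixed finite support, empirical transport plans have limit laws at scale $k^{-1/2}$ (Klatt et al., 2022). Expected minibatch plans (Fatras et al., 2020) have known rates when one marginal is a fixed discrete measure (Boïté et al., 2026; Jeon, 2026). The constants in these results depend on the atoms. Ours depend only on covering numbers, so they apply both to continuous distributions and to training sets of any size.

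## 2 Counting Long Matches

**Optimal matchings.** Let $(X_i)_{i=1}^k$ and $(Y_i)_{i=1}^k$ be two batches of features in a separable metric space with distance $\mathsf d$. Fix $p>0$ and put $c=\mathsf d^p$. Let $\sigma$ be a permutation minimizing $\sum_i c(X_i,Y_{\sigma(i)})$, with ties broken in any measurable way. Define

$$
\ell_i=\mathsf d(X_i,Y_{\sigma(i)}),\qquad T_k(r)=\frac1k\,\mathbb E\,\#\{i:\ell_i>r\}.
$$

$k$-mixup is the Euclidean case with $p=2$. Its vicinal points are $\lambda X_i+(1-\lambda)Y_{\sigma(i)}$, and our results hold for every law of $\lambda\in[0,1]$.

**Sampling.** We need only one property of the batches.

**Definition 2.1 (Swappable batches).** The batches are *swappable* if, for each $i$, exchanging $X_i$ and $Y_i$ preserves their joint law.

We assume this throughout. It holds for i.i.d. draws from any distribution, and for $2k$ draws without replacement from a dataset. It also holds for two independent uniform $k$-subsets of a dataset, the model of Greenewald et al. For that model, list the common elements in the same positions and order the remaining ones at random.

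**The cost bound.** Suppose the batches lie in a totally bounded set $\mathcal S$ of diameter $D$. Let $N(s)$ be the least number of sets of diameter at most $s$ that cover $\mathcal S$. The classical partition argument gives, for $0<r<D$,

$$
\mathbb E\,\frac1k\sum_i\ell_i^p\le C_p\left(r^p+\frac1{\sqrt k}\int_r^D s^{p-1}\sqrt{N(s)}\,ds\right).\tag{1}
$$

The term $r^p$ pays for matching within cells of a partition, and the integral pays for the imbalance between cells. It is tempting to conclude that only the imbalance produces long matches. For a given pair of batches, this is false.

**Example 2.2 (Balanced cells with long matches).** Let $p=2$ and let $m$ divide $k$. Take unit vectors $v_1,\dots,v_m$ with pairwise inner products $-1/(2m)$, and a unit vector $e$ orthogonal to them. With $z_j=v_1+\dots+v_j$ and $z_0=0$,

$$
\|z_i-z_j\|^2=g(|i-j|),\qquad g(n)=n-\frac{n(n-1)}{2m}.
$$

Put $k/m$ copies of each of $z_0,\dots,z_{m-1}$ in the first batch, and $k/m$ copies of each of $z_1+e,\dots,z_m+e$ in the second. The $m$ cells $\{z_{j-1},z_j+e\}$ have diameter $\sqrt2$ and are exactly balanced.

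The function $g$ is increasing and strictly concave on $[0,m]$. Hence any two matches $(z_i,z_j+e)$ and $(z_j,z_l+e)$ with $i,l\ne j$ are improved by exchanging partners. The optimal matching therefore pairs $z_j$ with $z_j+e$ for $0<j<m$, and $z_0$ with $z_m+e$. A fraction $1/m$ of its matches are longer than $\sqrt{m/2}$, however large $k$ is.

Our proofs rule this out on average by comparing the matching with its reversal, which is optimal for the exchanged batches.

## 3 Long Matches on Manifolds & Between Clusters

### 3.1 Manifold support

Our first result removes the term $r^p$ from (1) when only long matches are counted.

**Theorem 3.1.** *For every $p>0$ there is a constant $C_p$ such that, for swappable batches in $\mathcal S$, all $k\ge1$ and all $0<r<D$,*

$$
\mathbb E\,\frac1k\sum_{i:\,\ell_i>r}\ell_i^p\le\frac{C_p}{\sqrt k}\int_{r/C_p}^D s^{p-1}\sqrt{N(s)}\,ds .
$$

The proof is in Appendix B. From the dual potentials we build a bounded cost under which the exchanged batches are cheaper to match than the original ones. Up to imbalance terms, the saving is at least the cost of the long matches. Only $e^{O(N(r/C_p))}$ such costs can arise, and for each fixed one the saving has mean zero and is concentrated.

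To apply the theorem, we measure intrinsic dimension by the condition

$$
D\le1,\qquad N(s)\le As^{-d}\quad(0<s\le1).\tag{2}
$$

After rescaling, a compact $d$-dimensional submanifold satisfies (2). So do all its subsets, with the same $A$.

**Corollary 3.2.** *If (2) holds and $d>2p$, then for all $k\ge1$ and $r>0$,*

$$
T_k(r)\le C_{p,d}\sqrt{\frac{A}{kr^d}} .
$$

*In particular, for $k$-mixup with $d\ge5$, the expected fraction of vicinal points at distance at least $\epsilon$ from $\mathcal S$ is at most $C_d\sqrt{A/(k\epsilon^d)}$.*

The first claim follows by evaluating the integral and dividing by $r^p$. For the second, a vicinal point is within $\ell_i/2$ of an endpoint of its match.

Thus a batch size of order $\epsilon^{-d}\tau^{-2}$ keeps all but an expected fraction $\tau$ of the vicinal points within $\epsilon$ of the data. Markov's inequality applied to (1) requires order $\epsilon^{-d}\tau^{-d/2}$.

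### 3.2 Clustered distributions

A distribution is $(m,\Delta)$-clusterable if $m$ balls of radius $\Delta$ cover its support (Weed & Bach, 2019). For well-separated balls, Greenewald et al. (2023, Lemma 3.3) state that the number of cross-cluster matches is half the total imbalance of the cluster counts. From this they derive a bound on the expected fraction that is at most $\sqrt{m/(2k)}$. The identity fails for $m\ge3$, because a surplus can be relayed through other clusters.

**Example 3.3 (Relaying).** Take point clusters at $0,1,2\in\mathbb R$ and batches $\{0,1\}$ and $\{1,2\}$. Half the total imbalance is one. The optimal quadratic matching is $0\mapsto1$, $1\mapsto2$, which has two cross-cluster matches.

The next lemma limits the amount of relaying at a single scale. It assumes nothing about the data outside the sets $Q_a$.

**Lemma 3.4.** *Let $Q_1,\dots,Q_n$ be disjoint sets of diameter at most $h$. Let $G$ be a simple graph on $\{1,\dots,n\}$ such that $\mathsf d\le L$ on $Q_a\times Q_b$ for every edge $ab$. Let $\mathcal I$ index the matches that join $Q_a$ and $Q_b$, in either direction, for some edge $ab$. Then*

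$$
\mathbb E\sum_{i\in\mathcal I}(\ell_i^p-h^p)_+\le3L^p\,n\sqrt k .
$$

The proof (Appendix C) adds a cheap shortcut for each edge of $G$ and bounds the flow through the shortcuts by the Efron–Stein inequality.

For example, take two sets at distance $\rho>0$, each of diameter at most $\rho/2$. With $n=2$, $h=\rho/2$ and $L=2\rho$, the lemma shows that $k$-mixup makes at most $32\sqrt k$ matches between them on average. This holds for every data distribution in every dimension, with no moment assumption.

Summing over scales gives the cluster theorem.

**Theorem 3.5.** *Let $\mathcal C$ be a union of $m$ sets of diameter at most $r>0$, and let $0<\eta\le1$. The expected fraction of matches that have both endpoints in $\mathcal C$ and length greater than $(1+\eta)r$ is at most*

$$
\frac{C_p}{\eta}\,\frac{m}{\sqrt k}.
$$

*Conversely, for $p=2$ and each $m\ge2$, there is a distribution on $\{1,\dots,m\}\subset\mathbb R$ whose i.i.d. batches satisfy $T_k(0)\ge c_0\min\{1,m/\sqrt k\}$ for all $k$. Here $c_0>0$ is an absolute constant.*

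Appendix D proves the upper bound and Appendix E the lower bound. For an $(m,\Delta)$-clusterable distribution, take $r=2\Delta$. If the gaps between the balls exceed $2(1+\eta)\Delta$, the theorem counts exactly the cross-cluster matches. The rate in $k$ claimed by Greenewald et al. then holds, but the worst-case factor is $m$ rather than $\sqrt m$.

**Corollary 3.6.** *Suppose there are finitely many classes with pairwise disjoint compact supports, and at least two have positive probability. For i.i.d. batches, the expected fraction of matches joining different classes is $\Theta(k^{-1/2})$.*

For the upper bound, cover the supports by finitely many sets whose diameter is at most one third of the smallest gap, and take $\eta=1$. For the lower bound, the counts of one class in the two batches differ by order $\sqrt k$ on average. The classes may be nested or interlocked, and may have any dimension.

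## 4 Higher Moments and Regularization

Integrating Corollary 3.2 against $qr^{q-1}\,dr$, and using $T_k(r)\le1$ for $r\le k^{-1/d}$, bounds every moment.

**Corollary 4.1.** *Suppose (2) holds and $d>2p$. For every $q>0$ and $k\ge2$, the matching that is optimal for the exponent $p$ satisfies*

$$
\mathbb E\,\frac1k\sum_i\ell_i^q\le C_{p,q,d,A}
\begin{cases}
k^{-q/d},&q<d/2,\\
k^{-1/2}\log k,&q=d/2,\\
k^{-1/2},&q>d/2.
\end{cases}
$$

These are the rates that Fournier & Guillin (2015) obtain when the transport is optimized separately for each $q$. For $q\ne d/2$, no matching rule does better in the worst case. Nearest-neighbor distances in the cube force the first rate, and a distribution with two atoms forces the third.

The case $q=3$ controls the expansion of the $k$-mixup loss in Greenewald et al. (2023, Theorem 4.1), which is a second-order Taylor expansion along each match. Suppose the loss has bounded third derivatives in the feature variable on the convex hull of the data. Then the remainder is at most a constant times $\mathbb E\,k^{-1}\sum_i\ell_i^3$.

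For $d\ge5$, (1) bounds this remainder only by $O(k^{-2/d})$, the same bound it gives for the retained quadratic terms. Corollary 4.1 gives $O(k^{-\min\{3/d,\,1/2\}})$, with an extra logarithm at $d=6$. This is $o(k^{-2/d})$, uniformly in the law of $\lambda$ and the size of the training set.

## 5 Worst-Case Datasets

Let $\mathcal P_d$ be the class of distributions, on Euclidean spaces of any ambient dimension, whose supports satisfy (2) with $A=8^d$.

**Theorem 5.1.** *Consider $k$-mixup with i.i.d. batches. For all integers $d,k\ge1$ and all $0<r<1/4$,*

$$
\sup_{\mu\in\mathcal P_d}T_k(r)\asymp\min\left\{1,\frac{\kappa_d(r)}{\sqrt k}\right\},
\qquad
\kappa_d(r)=
\begin{cases}
r^{-1},&d=1,\\
r^{-2},&d=2,3,\\
r^{-2}\log(1/r),&d=4,\\
r^{-d/2},&d\ge5,
\end{cases}
$$

*with constants depending only on $d$. For $d=1$ and $d\ge5$, the lower bound is attained by distributions in $\mathbb R^d$.*

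The proof is in Appendix E. The extremal datasets are trees, placed so that relaying along the edges is always cheaper than jumping over a vertex. A surplus then creates one match at every edge it crosses.

## 6 Conclusions and Future Work

For every compactly supported distribution and every fixed length, $k$-mixup makes $O(\sqrt k)$ matches above that length on average. The slow decay of the transport cost in high dimension comes from short matches.

The bound of Corollary 3.2 is informative once $k$ exceeds a constant times $r^{-d}$, and Theorem 5.1 shows that this threshold cannot be lowered in the worst case. Explaining the gains observed with small $k$ on images will therefore require assumptions beyond intrinsic dimension. Our extremal examples for $d=2,3,4$ use a large ambient dimension, and we have not determined the worst case inside $\mathbb R^d$ for those three values.

## References

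- R. Ahuja, T. Magnanti, J. Orlin. *Network Flows*. Prentice Hall, 1993.
- E. Boissard, T. Le Gouic. On the mean speed of convergence of empirical and occupation measures in Wasserstein distance. *Ann. Inst. H. Poincaré Probab. Statist.*, 2014.
- S. Boïté, J. Delon, K. Nadjahi. Expected batch optimal transport plans and consequences for flow matching. arXiv:2605.12174, 2026.
- S. Boucheron, G. Lugosi, P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.
- L. Chizat, P. Roussillon, F. Léger, F.-X. Vialard, G. Peyré. Faster Wasserstein distance estimation with the Sinkhorn divergence. *NeurIPS*, 2020.
- M. D'Achille, F. Mattesini, D. Trevisan. Concentration for random Euclidean combinatorial optimization. arXiv:2602.21851, 2026.
- R. Dudley. The speed of mean Glivenko–Cantelli convergence. *Ann. Math. Statist.*, 1969.
- K. Fatras, Y. Zine, R. Flamary, R. Gribonval, N. Courty. Learning with minibatch Wasserstein: asymptotic and gradient properties. *AISTATS*, 2020.
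- N. Fournier, A. Guillin. On the rate of convergence in Wasserstein distance of the empirical measure. *Probab. Theory Related Fields*, 2015.
- M. Goldman, L. Koch, D. Trevisan. Large-scale regularity theory for optimal $p$-transport maps and application to concentration in the matching problem. arXiv:2611.25660, 2026.
- F. Granot, A. Veinott. Substitutes, complements and ripples in network flows. *Math. Oper. Res.*, 1985.
- K. Greenewald, A. Gu, M. Yurochkin, J. Solomon, E. Chien. $k$-Mixup regularization for deep learning via optimal transport. *TMLR*, 2023. arXiv:2106.02933.
- H. Guo, Y. Mao, R. Zhang. MixUp as locally linear out-of-manifold regularization. *AAAI*, 2019.
- A. Holroyd, S. Janson, J. Wästlund. Minimal matchings of point processes. *Probab. Theory Related Fields*, 2022.
- S. Hundrieser, T. Staudt, A. Munk. Empirical optimal transport between different measures adapts to lower complexity. arXiv:2202.10434, 2022.
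- J. Jeon. Sharp error asymptotics for expected batch optimal transport plans: the semidiscrete case. arXiv:2612.01230, 2026.
- M. Klatt, A. Munk, Y. Zemel. Limit laws for empirical optimal solutions in random linear programs. *Ann. Oper. Res.*, 2022.
- J. Solomon, K. Greenewald, H. Nagaraja. $k$-Variance: a clustered notion of variance. *SIAM J. Math. Data Sci.*, 2022.
- J. Weed, F. Bach. Sharp asymptotic and finite-sample rates of convergence of empirical measures in Wasserstein distance. *Bernoulli*, 2019.
- H. Zhang, M. Cisse, Y. Dauphin, D. Lopez-Paz. mixup: Beyond empirical risk minimization. *ICLR*, 2018.

## A Preliminaries

**Reduction to random signs.** In each upper bound we may replace the quantity of interest by its maximum over all optimal matchings. This maximum depends only on the batches. By swappability, its expectation is unchanged if each pair $(X_i,Y_i)$ is exchanged independently with probability $1/2$.

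In Appendices B–D we therefore fix a set $Z$ of $2k$ points, grouped into $k$ pairs. Coincident points count as distinct elements. A uniform vector $\omega\in\{\pm1\}^k$ decides which member of each pair joins the first batch, so $-\omega$ exchanges the batches. We write $c_i=\ell_i^p$ and $W=\sum_ic_i$.

For $Q\subseteq Z$, let $a_Q$ and $b_Q$ count its points in the first and second batch. The difference $a_Q-b_Q$ is a sum of at most $|Q|$ independent signs. So for any partition $\mathcal Q$ of $Z$ that does not depend on $\omega$,

$$
\mathbb E\sum_{Q\in\mathcal Q}|a_Q-b_Q|\le\sum_{Q\in\mathcal Q}\sqrt{|Q|}\le\sqrt{2k|\mathcal Q|}.\tag{3}
$$

**Concentration.** We use two standard facts (Boucheron et al., 2013). Let $\omega^i$ be $\omega$ with its $i$-th sign flipped. The Efron–Stein inequality, applied to each coordinate of a mean-zero vector function $g$, gives

$$
\mathbb E\|g\|_2^2\le\frac14\sum_i\mathbb E\|g(\omega)-g(\omega^i)\|_2^2.\tag{4}
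$$

If $H$ has mean zero and $|H(\omega)-H(\omega^i)|\le b$ for all $\omega$ and $i$, then $\mathbb Ee^{tH}\le e^{kb^2t^2/8}$. For $n$ such functions, it follows that

$$
\mathbb E\max_{j\le n}H_j\le b\sqrt{\tfrac12k\log n}.\tag{5}
$$

**Nested partitions.** Let $\mathcal Q_0$ partition a subset of $Z$ into nonempty cells of diameter at most $s_0$, and put $s_j=2^js_0$. Choose a center in each cell, and let $P_0$ be the set of centers.

For $j\ge1$, let $P_j$ be a maximal subset of $P_{j-1}$ with pairwise distances greater than $s_j$. Each point of $P_{j-1}$ has a parent in $P_j$ within distance $s_j$, and points of $P_j$ are their own parents. Merging the cells whose centers share a parent gives a partition $\mathcal Q_j$ with centers $P_j$.

Every point of a cell of $\mathcal Q_j$ is within $s_0+\dots+s_j<2s_j$ of its center, so these cells have diameter at most $4s_j$. None of these choices depends on $\omega$.

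## B Proof of Theorem 3.1

Put $\delta=r^p/12$ and $s_0=\delta^{1/p}<r$. Partition $Z$ into $M\le N(s_0)$ nonempty cells of diameter at most $s_0$, so that $c\le\delta$ within each cell. Call this partition $\mathcal Q_0$ and build $\mathcal Q_j$ as in Appendix A.

Since the centers are separated, $|\mathcal Q_j|\le N(s_j)$. Let $J\ge1$ be the least index with $s_J\ge D$. Then $\mathcal Q_J=\{Z\}$. Write

$$
I_j=\sum_{Q\in\mathcal Q_j}|a_Q-b_Q|.
$$

Unless a level is specified, a cell means a member of $\mathcal Q_0$. A match is *short* if $\ell_i\le r$, and *long* otherwise. In Steps 1–4, $\omega$ is fixed, $x$ denotes a point of the first batch, and $y$ denotes a point of the second.

**Step 1: a rounded potential.** Linear programming duality gives functions $\phi$ and $\psi$ with $\phi(x)+\psi(y)\le c(x,y)$, and equality on the matches. For each cell define

$$
U_Q=
\begin{cases}
\ \ \,\delta\left\lfloor\delta^{-1}\max_{x\in Q}\phi(x)\right\rfloor,&a_Q\ge b_Q,\\[2pt]
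-\delta\left\lfloor\delta^{-1}\max_{y\in Q}\psi(y)\right\rfloor,&a_Q<b_Q.
\end{cases}
$$

The maximum is over a nonempty set in both cases. Set $U(z)=U_Q$ for $z\in Q$. Then

$$
\phi(x)\le U(x)+\delta,\qquad\psi(y)\le-U(y)+\delta.\tag{6}
$$

Indeed, if $a_Q\ge b_Q$, the first inequality comes from the rounding. The second follows from $\psi(y)\le\delta-\max_{x\in Q}\phi(x)\le\delta-U_Q$. The other case is symmetric.

Put $u_i=U(X_i)-U(Y_{\sigma(i)})$ and $\Lambda=\sum_iu_i$. By (6), $c_i\le u_i+2\delta$, so

$$
c_i+u_i\ge2c_i-2\delta.\tag{7}
$$

**Step 2: bounding $\Lambda$.** We have $\Lambda=\sum_Q(a_Q-b_Q)U_Q$. Place $|a_Q-b_Q|$ tokens in each cell, with the sign of $a_Q-b_Q$. If $Q$ holds positive tokens and $Q'$ holds negative ones, the definition of $U$ gives

$$
U_Q-U_{Q'}\le\max_{x\in Q}\phi(x)+\max_{y\in Q'}\psi(y)\le\max_{Q\times Q'}c .
$$

For $j=1,\dots,J$ in turn, pair as many of the remaining opposite tokens as possible inside each member of $\mathcal Q_j$. Exactly $I_{j-1}$ tokens enter round $j$, and none remain after round $J$. Each pair formed in round $j$ contributes at most $(4s_j)^p$ to $\Lambda$. Hence

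$$
2\Lambda\le\sum_{j=1}^J(4s_j)^pI_{j-1}.\tag{8}
$$

**Step 3: comparison with the exchanged batches.** Call a cell *good* if it contains the first-batch endpoint of some short match and the second-batch endpoint of some short match. Otherwise call it *bad*. Let $[t]$ denote $t$ clipped to the interval $[-2\delta,2\delta]$. For all $z,z'\in Z$, define

$$
w(z,z')=
\begin{cases}
[\,c(z,z')-U(z)+U(z')\,],&\mathsf d(z,z')\le r\text{ and both points lie in good cells},\\
2\delta,&\text{otherwise}.
\end{cases}
$$

For a fixed function $w$ and any sign vector $\omega'$, let $V_w(\omega')$ be the least $w$-cost of matching the first batch of $\omega'$ to its second batch. Put $H_w(\omega')=V_w(\omega')-V_w(-\omega')$.

By dual feasibility and (6),

$$
\phi(x)-U(x)+\psi(y)+U(y)\le\min\{2\delta,\ c(x,y)-U(x)+U(y)\}\le w(x,y).
$$

Summing along any matching gives

$$
V_w(\omega)\ge W-\Lambda.\tag{9}
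$$

To bound $V_w(-\omega)$, use the reversal of $\sigma$. By (7), the term $w(Y_{\sigma(i)},X_i)$ is at most:

- $c_i+u_i$, if the match is short and both endpoints lie in good cells, since $c_i+u_i\ge-2\delta$;
- $c_i+u_i+4\delta$, if it is short and has an endpoint in a bad cell;
- $c_i+u_i-(2c_i-4\delta)$, if it is long.

Let $n_{\rm bad}$ and $n_{\rm long}$ count the matches of the second and third kinds. Then

$$
V_w(-\omega)\le W+\Lambda+4\delta n_{\rm bad}-\sum_{\rm long}(2c_i-4\delta).\tag{10}
$$

In a bad cell $Q$, all points of one batch are endpoints of long matches. The other batch has at most $|a_Q-b_Q|$ more points in $Q$. So the number of short endpoints in $Q$ is at most the number of long endpoints in $Q$ plus $|a_Q-b_Q|$. Summing over bad cells gives $n_{\rm bad}\le2n_{\rm long}+I_0$.

Combining this with (9) and (10), and using $c_i>12\delta$ on long matches, we obtain

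$$
\sum_{\rm long}c_i\le\sum_{\rm long}(2c_i-12\delta)\le2\Lambda+4\delta I_0+H_w(\omega).\tag{11}
$$

**Step 4: few functions $w$ can occur.** Call two distinct cells *adjacent* if they contain points at distance at most $r$. This relation does not depend on $\omega$.

Let $Q$ and $Q'$ be adjacent good cells. Choose short matches $(x,y)$ and $(x',y')$ with $y\in Q$ and $x'\in Q'$. By (6) and equality on the matches,

$$
U_Q\le\delta-\psi(y)\le\delta+\phi(x),\qquad-U_{Q'}\le\delta-\phi(x')\le\delta+\psi(y').
$$

Also $\mathsf d(x,y')\le3r+2s_0\le5r$. Therefore

$$
U_Q-U_{Q'}\le2\delta+c(x,y')\le K\delta,\qquad K=2+12\cdot5^p.
$$

The same bound holds with $Q$ and $Q'$ interchanged.

The function $w$ is determined by the set of good cells and the differences of $U$ between adjacent good cells. For each possible set of good cells, fix a spanning forest of its adjacency graph. The differences along this forest determine all the others. The forest has fewer than $M$ edges, and each difference lies in $\delta\mathbb Z\cap[-K\delta,K\delta]$.

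Let $\mathcal W$ be the family of all functions $w$ that arise from some sign vector, optimal matching and optimal dual pair. It is not random, and

$$
|\mathcal W|\le2^M(2K+1)^M.
$$

**Step 5: taking expectations.** For fixed $w\in\mathcal W$, the function $H_w$ is odd, so it has mean zero. Flipping one sign changes at most two terms in the $w$-cost of any permutation, each by at most $4\delta$. So $V_w$ changes by at most $8\delta$, and $H_w$ by at most $16\delta$. By (5),

$$
\mathbb E\max_{w\in\mathcal W}H_w\le C_p\,\delta\sqrt{kM}.
$$

Inserting this, (3) and (8) into (11) gives

$$
\mathbb E\sum_{\rm long}c_i\le C_p\sqrt k\sum_{j=0}^{J-1}s_j^p\sqrt{N(s_j)}.
$$

Since $N$ is nonincreasing, the $j$-th summand is at most $C_p\int_{s_j/2}^{s_j}s^{p-1}\sqrt{N(s)}\,ds$. These intervals have disjoint interiors and lie in $[s_0/2,D]$, where $s_0=12^{-1/p}r$. Dividing by $k$ proves the theorem. ∎

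## C Proof of Lemma 3.4

Fix $\theta>h^p$. For the edges of $G$, choose numbers $\theta_{ab}=\theta_{ba}\in(h^p,\theta)$, one per edge, that are linearly independent over $\mathbb Q$.

Form a network with two nodes $v^+$ and $v^-$ for each $v\in Z\sqcup\{1,\dots,n\}$. Its arcs have unlimited capacity and are of three kinds:

- *direct arcs* $z^+\to z'^-$ for $z,z'\in Z$, of cost $c(z,z')$;
- *access arcs* $z^+\to a^+$ and $a^-\to z^-$ for $z\in Z\cap Q_a$, of cost zero;
- *shortcuts* $a^+\to b^-$ and $b^+\to a^-$ for each edge $ab$, of cost $\theta_{ab}$.

Put a unit supply at $z^+$ for each $z$ in the first batch, and a unit demand at $z^-$ for each $z$ in the second. The network is acyclic, so the feasible nonnegative real flows form a polytope. It is nonempty because any matching gives a flow.

Among the flows of minimum cost, let $f=f(\omega)$ be the unique one of least Euclidean norm. Write $f_{ab}$ for its value on $a^+\to b^-$. Define a vector $g$ by $g_{ab}=f_{ab}-f_{ba}$, for the edges with $a<b$.

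**Step 1: $g$ has mean zero.** Reversing every arc and exchanging $v^+$ with $v^-$ preserves the network and its costs. This operation carries feasible flows for $\omega$ to feasible flows for $-\omega$, and it preserves their norms. By uniqueness, $g(-\omega)=-g(\omega)$.

**Step 2: $g$ is sparse.** Suppose $f_{ab}>0$ and $f_{ba}>0$. Then positive flow runs along two paths

$$
x^+\to a^+\to b^-\to y^-,\qquad x'^+\to b^+\to a^-\to y'^-,
$$

with $x,y'\in Q_a$ and $x',y\in Q_b$. Move a small amount $t$ from these paths to the direct arcs $x^+\to y'^-$ and $x'^+\to y^-$. The cost falls by at least $2t(\theta_{ab}-h^p)>0$, which is impossible. So each edge of $G$ is used in at most one direction, and the total flow through shortcuts equals $\|g\|_1$.

Next, suppose the used shortcuts contain an undirected cycle in the bipartite graph on the nodes $a^+$ and $b^-$. Alternately adding and subtracting a small $t$ around the cycle preserves feasibility, for either sign of $t$. The cost changes by $t$ times a signed sum of the $\theta_{ab}$ over distinct edges of $G$. This sum is nonzero, which again contradicts optimality. The used shortcuts therefore form a forest on $2n$ nodes, and

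$$
\|g\|_1\le\sqrt{2n}\,\|g\|_2.\tag{12}
$$

**Step 3: $g$ is stable.** This is a standard sensitivity argument for network flows (compare Granot & Veinott, 1985). Let $f'=f(\omega^i)$. The two supply vectors differ by $+1$ at two nodes and by $-1$ at two others.

Orient each arc according to the sign of $f'-f$. The flow decomposition theorem (Ahuja et al., 1993) writes $f'-f$ as a positive combination of directed cycles and simple directed paths in this orientation. The paths have total weight $2$.

No cycle occurs. If $\chi$ were the signed indicator vector of one, then $f+t\chi$ and $f'-t\chi$ would be feasible for their respective problems for small $t>0$. Optimality of both flows would force $\chi$ to have cost zero. Minimality of the norms would then give $\langle f,\chi\rangle\ge0$ and $\langle f',\chi\rangle\le0$. But $\langle f'-f,\chi\rangle>0$ by the choice of orientation.

A simple path contains fewer than $2n$ shortcuts. So the vector of shortcut flows changes by at most $2\sqrt{2n}$ in Euclidean norm, and

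$$
\|g(\omega)-g(\omega^i)\|_2\le4\sqrt n.
$$

By Step 1 and (4), $\mathbb E\|g\|_2^2\le4nk$. With (12), this gives

$$
\mathbb E\|g\|_1\le\sqrt8\,n\sqrt k.\tag{13}
$$

**Step 4: return to the matching.** Let $W'$ be the cost of $f$. Route each match in $\mathcal I$ with $c_i>\theta$ through its shortcut, and route all other matches directly. This flow is feasible, so

$$
W'\le W-\sum_{i\in\mathcal I}(c_i-\theta)_+.
$$

Conversely, decompose $f$ into paths from supplies to demands, and replace each path through a shortcut by the direct arc between its ends. The result is a doubly stochastic matrix of cost at most $W'+L^p\|g\|_1$. By Birkhoff's theorem, this cost is at least $W$. Hence

$$
\sum_{i\in\mathcal I}(c_i-\theta)_+\le L^p\|g\|_1 .
$$

Take expectations, apply (13), and let $\theta\downarrow h^p$. ∎

## D Proof of the Upper Bound in Theorem 3.5

Partition $\mathcal C\cap Z$ into at most $m$ cells of diameter at most $s_0=r$, and build $P_j$ and $\mathcal Q_j$ as in Appendix A. We count only matches with both endpoints in $\mathcal C$.

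First consider lengths in $((1+\eta)r,16r]$. Join two cells of $\mathcal Q_0$ when their distance is at most $16r$, and apply Lemma 3.4 with $h=r$ and $L=18r$. Each match under consideration belongs to $\mathcal I$ and contributes at least $((1+\eta)^p-1)r^p\ge p\eta r^p/2$. Their expected number is therefore at most $C_p\eta^{-1}m\sqrt k$.

The intervals $(8s_j,16s_j]$ with $j\ge1$ cover all greater lengths. A match with length in the $j$-th interval joins distinct cells of $\mathcal Q_j$ whose centers are within $20s_j$. Join all such pairs of centers by edges, and let $n_j$ be the number of non-isolated centers. Apply Lemma 3.4 to their cells, with $h=4s_j$ and $L=24s_j$. The expected number of matches in this interval is at most

$$
\frac{3\cdot24^p}{8^p-4^p}\,n_j\sqrt k.
$$

It remains to sum the $n_j$. For each non-isolated center that belongs to $P_{j+6}$, choose a neighbor in $P_j$. Points of $P_{j+6}$ are more than $64s_j$ apart, so the chosen neighbors are distinct and lie outside $P_{j+6}$. Hence

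$$
n_j\le2\left(|P_j|-|P_{j+6}|\right),\qquad\sum_{j\ge1}n_j\le12m.
$$

Adding the contributions and dividing by $k$ proves the bound. ∎

## E Proof of Theorem 5.1 and the Lower Bound in Theorem 3.5

For $d=1$, the upper bound in Theorem 5.1 follows from Theorem 3.5 with $\eta=1$ and at most $16/r$ sets of diameter at most $r/2$. For $d\ge2$, Theorem 3.1 gives

$$
T_k(r)\le\frac{C_d}{r^2\sqrt k}\int_{r/C}^1s^{1-d/2}\,ds\le\frac{C_d'\,\kappa_d(r)}{\sqrt k}.
$$

For $d=2,3$ this also follows from (1). We turn to the lower bounds.

### E.1 Relaying along a tree

Consider a finite rooted tree whose vertices are distinct points of a Euclidean space. Call it *obtuse* if

$$
\|u-u'\|^2>\|u-v\|^2+\|v-u'\|^2
$$

whenever $v$ is an interior vertex of the path from $u$ to $u'$. Let $S_v$ consist of $v$ and its descendants.

**Lemma E.1.** *Let $\nu$ be a probability measure on the vertices of an obtuse tree, and put $q_v=\nu(S_v)$. Suppose $V=\{v:0<q_v\le1/2\}$ is nonempty, and define*

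$$
\Sigma=\sum_{v\in V}\sqrt{q_v},\qquad\mu=\frac12\nu+\frac1{2\Sigma}\sum_{v\in V}\sqrt{q_v}\,\delta_v.
$$

*For $p=2$ and i.i.d. batches from $\mu$, we have $T_k(0)\gtrsim\min\{1,\Sigma/\sqrt k\}$, with an absolute constant.*

*Proof.* Fix $v\in V$. Let $M_v$ count the matches of nonzero length with an endpoint at $v$. Let $F$ be the difference between the two batch counts in $S_v$. Let $n$ count the indices $i$ for which exactly one of $X_i,Y_i$ lies in $S_v$, and let $n'\le n$ count those for which that point is $v$.

If there is no zero-length match at $v$, then $M_v\ge n'$. If there is one, then no match has $v$ in the interior of its path, since exchanging partners would lower the cost. In that case every match with exactly one endpoint in $S_v$ has an endpoint at $v$, and there are at least $|F|$ such matches. So in both cases $M_v\ge\min\{n',|F|\}$.

Given the unordered pairs $\{X_i,Y_i\}$, the variable $F$ is a sum of $n$ independent signs. Its second moment is $n$ and its fourth is at most $3n^2$. By the Paley–Zygmund inequality, $|F|\ge\sqrt n/2$ with conditional probability at least $3/16$. Therefore

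$$
\mathbb E\min\{n',|F|\}\gtrsim\mathbb E\min\{n',\sqrt n\}\gtrsim\min\{\mathbb En',\sqrt{\mathbb En}\}.\tag{14}
$$

To justify the last step, note that $n$ and $n'$ are binomial. If $\mathbb En'\ge16$, Chebyshev's inequality shows that both are at least half their means with probability at least $1/2$. Otherwise, use $\min\{n',\sqrt n\}\ge\mathbf 1\{n'\ge1\}$ and $\mathbb P(n'\ge1)\ge1-e^{-\mathbb En'}\ge\mathbb En'/17$.

The complement of $S_v$ has $\mu$-mass at least $1/4$. So $\mathbb En\ge kq_v/4$ and $\mathbb En'\ge k\sqrt{q_v}/(4\Sigma)$, and (14) gives

$$
\mathbb EM_v\gtrsim\sqrt{q_v}\,\min\{k/\Sigma,\sqrt k\}.
$$

Sum over $v\in V$. Each match is counted at most twice, so dividing by $2k$ proves the lemma. ∎

The path $1,\dots,m$ in $\mathbb R$, rooted at $1$, is obtuse. Giving $\nu$ mass $1/2$ at each end yields $\Sigma=(m-1)/\sqrt2$. This proves the lower bound in Theorem 3.5.

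### E.2 Every tree has an obtuse placement

Take a rooted tree with $E$ edges, and let $t>0$. Assign to its edges vectors of length $t$ with the following inner products. For two distinct edges, the inner product is $t^2/E$ if one is an ancestor of the other, and $-t^2/E$ otherwise. This Gram matrix is strictly diagonally dominant, so the vectors exist.

Place each vertex at the sum of the vectors along its path from the root. The path between two vertices consists of an ascending part and a descending part. Edges in the same part are comparable and enter the difference of the two vertices with the same sign. Edges in different parts are incomparable and enter with opposite signs. So vertices at tree distance $n$ satisfy

$$
\|u-u'\|^2=t^2\left(n+\frac{n(n-1)}E\right)\in[t^2n,\,2t^2n].\tag{15}
$$

This expression is strictly superadditive in $n$, so the placement is obtuse.

### E.3 Choice of the trees

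Choose $J\ge1$ with $2^{-J-2}\le r<2^{-J-1}$, and put $t=2^{-J-1}$. In each construction distinct vertices are at least $t>r$ apart, so $T_k(r)=T_k(0)$. We will check that the diameter is at most $1$ and that

$$
N(2^{-i})\le3\cdot2^{di}\qquad(i\ge0).\tag{16}
$$

This gives $N(s)\le3(2/s)^d\le(8/s)^d$, so every measure on the vertices belongs to $\mathcal P_d$. Each tree has at most $3\cdot2^{dJ}$ vertices, which settles (16) for $i\ge J$.

**Dimensions one and two.** Take a path with $2^{dJ}$ edges of length $t$, rooted at one end. Place it on a line if $d=1$, and as in (15) if $d=2$. For $0\le i\le J$, it splits into $2^{di}$ subpaths of diameter at most $2^{-i}$. This proves (16) and the diameter bound. Giving $\nu$ mass $1/2$ at each end yields $\Sigma=2^{dJ}/\sqrt2\asymp\kappa_d(r)$.

**Dimension three and above.** Take the complete $2^d$-ary tree of depth $J$. Subdivide each edge of generation $j$ into $4^{J-j}$ edges, and place the result as in (15). A set of tree diameter at most $4^{J-i}$ then has Euclidean diameter at most $2^{-i}$.

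Fix $0\le i\le J$. The $2^{di}$ subtrees hanging below generation $i$ have height less than $4^{J-i}/3$, so each is such a set. The case $i=0$ gives the diameter bound. The branches of generations $j\le i$ split into

$$
\sum_{j=1}^i2^{dj}4^{i-j}\le2\cdot2^{di}
$$

paths of $4^{J-i}$ edges. This proves (16), and the case $i=J$ gives the bound on the number of vertices.

Let $\nu$ be uniform on the leaves. Generation $j$ contributes $2^{dj}4^{J-j}$ vertices, each with $q_v=2^{-dj}$. Hence

$$
\Sigma=4^J\sum_{j=1}^J2^{(d/2-2)j}\asymp
\begin{cases}
4^J,&d=3,\\
J4^J,&d=4,\\
2^{dJ/2},&d\ge5.
\end{cases}
$$

So $\Sigma\asymp\kappa_d(r)$ in every dimension, and Lemma E.1 gives the lower bound in Theorem 5.1.

**An example in $\mathbb R^d$ for $d\ge5$.** A cube of diameter $1$ in $\mathbb R^d$ satisfies $N(s)\le(2/s)^d$. It contains $M\ge\max\{2,c_dr^{-d}\}$ points with pairwise distances greater than $r$. Let $\mu$ be uniform on these points.

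Every matching has at least $\frac12\sum_v|a_v-b_v|$ matches longer than $r$, where $a_v$ and $b_v$ are the batch counts at $v$. Estimate (14), with $S_v$ replaced by $\{v\}$, gives $\mathbb E|a_v-b_v|\gtrsim\min\{k/M,\sqrt{k/M}\}$. Therefore

$$
T_k(r)\gtrsim\min\{1,\sqrt{M/k}\}\ge c_d'\min\{1,(kr^d)^{-1/2}\}.
$$

This completes the proof. ∎
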